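# Iterating Knowing Whether

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common knowledge arises by iterating "knowing that". We study what arises by iterating "knowing whether". On S5 frames with two agents, adding the Kleene iteration of "$a$ knows whether $b$ knows whether" makes validity $\Pi^1_1$-complete, so the logic has no recursive axiomatization. For two-agent S5 with common knowledge we prove a dichotomy: knowing whether along a regular set of agent sequences is either definable from common knowledge or makes the logic undecidable. With all regular sets, common knowledge and at least two agents, validity is $\Pi^1_1$-complete on each of the fifteen standard frame classes. We also treat two group operators from the literature, commonly knowing whether and iterated ignorance, in the presence of common knowledge. Finally, checking one fixed formula on finite S5 models is PSPACE-complete.

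## 1 Introduction

Hart, Heifetz and Samet [HHS96] considered an infinite list of questions about a proposition $p$. Does $a$ know whether $p$? Does $b$ know whether $a$ knows whether $p$? And so on. They showed that every sequence of answers is consistent. This separates knowing whether from knowing that, where each level of the hierarchy entails the lower ones.

The logic of finitely many levels is well understood. Fan, Wang and van Ditmarsch [FWvD13, FWvD15] axiomatized it over the usual frame classes. At the end of [FWvD13] they ask about group operators, and suggest the Kleene iteration of "everybody is ignorant". Fan, Grossi, Kooi, Su and Verbrugge [FGKSV20] compare several definitions of *commonly knowing whether*. Their axiomatization is for S5, where their iterated definitions reduce to common knowledge.

One might expect all such operators to be harmless. Knowing whether is an abbreviation in epistemic logic, and iterating knowing that along regular expressions gives propositional dynamic logic, which is decidable and finitely axiomatizable. We show that this expectation fails, already for two S5 agents.

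Write $Kw_\pi\varphi$ for the conjunction of the formulas $Kw_{i_1}\cdots Kw_{i_n}\varphi$ with $i_1\cdots i_n$ in the regular set $\pi$. The two main results are the following.

- On S5, adding the single operator $Kw_{(ab)^*}$ to knowing whether logic makes validity $\Pi^1_1$-complete (Theorem 12). The same expression with knowing that defines common knowledge.
- On two-agent S5 with common knowledge, adding $Kw_\pi$ preserves decidability if and only if $Kw_\pi$ was already definable. We give a simple criterion on $\pi$ for this (Theorem 13).

The proofs treat the sequence of answers at a world as a stack. Applying the knowing whether operators shifts the sequence. An agent who knows the whole sequence copies it to the worlds she considers possible. She also isolates those worlds from each other, since her own ignorance is then false at every level. This suffices to run a Turing machine.

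Section 2 fixes the language. Section 3 describes the iterations that collapse and the sequences of answers that can be realized. Sections 4 and 5 prove the main results. Section 6 treats the other frame classes and the two group operators, and Section 7 treats model checking. Section 8 discusses related work.

## 2 Syntax and semantics of iterated knowing whether

We fix a finite set of agents. Unless stated otherwise, it contains two distinct agents $a$ and $b$.

**Definition 1 (Language).** Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_i\varphi\mid C_G\varphi\mid Kw_\pi\varphi\mid Ci_G\varphi,$$
where $i$ is an agent, $G$ is a nonempty set of agents, and $\pi$ is a regular expression over the agents. We abbreviate
$$\hat K_i\varphi=\neg K_i\neg\varphi,\qquad Ig_i\varphi=\neg Kw_i\varphi,\qquad Ig_G\varphi=\bigwedge_{i\in G}Ig_i\varphi,\qquad Cw_G\varphi=Kw_{G^+}\varphi.$$
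The fragment $\mathbf L(O_1,\dots,O_n)$ has the Boolean connectives, the operators $Kw_i$, and $O_1,\dots,O_n$. It does not have $K_i$. We write $C$ for $C_{\{a,b\}}$.

**Definition 2 (Semantics).** Models are Kripke models with relations $\to_i$, and $K_i$ is the box of $\to_i$. The formula $Kw_i\varphi$ holds iff $K_i\varphi\vee K_i\neg\varphi$ does. For a word $\sigma=i_1\cdots i_n$, let $Kw_\sigma\varphi=Kw_{i_1}\cdots Kw_{i_n}\varphi$, and similarly for $K_\sigma$. The empty word gives $\varphi$. Then:

- $s\models Kw_\pi\varphi$ iff $s\models Kw_\sigma\varphi$ for all $\sigma\in\pi$;
- $s\models C_G\varphi$ iff $s\models K_\sigma\varphi$ for all $\sigma\in G^*$;
- $s\models Ci_G\varphi$ iff $s\models (Ig_G)^n\varphi$ for all $n\ge1$.

Here $Cw_G$ is the operator $Cw_5$ of [FGKSV20], and $Ci_G$ is the iteration suggested in [FWvD13].

Imposing seriality (D), reflexivity (T), symmetry (B), transitivity (4) or Euclideanness (5) on all relations gives fifteen frame classes:
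$$\mathrm{K,\ D,\ 4,\ D4,\ 5,\ D5,\ 45,\ D45,\ B,\ DB,\ B4,\ T,\ TB,\ S4,\ S5}.$$
In the models we construct, any agent not mentioned has the identity relation. The next proposition gives the upper bounds, and lets us use $K_i$ freely in reductions.

**Proposition 3.** *On each of the fifteen classes:*

1. *Satisfiability is in $\Sigma^1_1$.*
2. *Suppose all agents of $\varphi$ are in $G$, and $y$ is a fresh variable. Obtain $\varphi'$ by replacing each $K_i\psi$ by $Kw_i\psi\wedge Kw_i(y\to\psi)$. Then $\varphi$ is satisfiable iff $\varphi'\wedge C_GIg_Gy$ is.*

*On reflexive frames, $K_i\psi$ is equivalent to $\psi\wedge Kw_i\psi$.*

*Proof.* For 1, expand a model by a predicate for every formula and take a countable elementary submodel. The finitary truth clauses and the frame conditions are first-order. The infinitary clauses are pointwise conjunctions, so they survive restriction. Hence satisfiability asserts the existence of relations on $\mathbb N$ satisfying an arithmetical condition.

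For 2, the replacement is an equivalence wherever $Ig_iy$ holds. This is the almost-definability of knowledge from [FWvD13, FWvD15]. It gives one direction. For the other, replace each world by two copies, relate copies as their originals are related, and make $y$ true at exactly one copy of each world. This preserves the frame conditions and the truth of $\varphi$. It makes $Ig_iy$ true at every world with an $i$-successor.

This last step needs a model in which the relevant worlds have successors. In general, therefore, the forward direction of 2 is claimed only for formulas satisfiable in a *serial* model of the class. All models constructed below are serial, and this is the only form in which we use 2. The final claim is immediate. ∎

## 3 Expressivity

### 3.1 Iterations that collapse

**Proposition 4.**

1. *On reflexive frames, $C_G\varphi\equiv Kw_{G^*}\varphi$ and $Cw_G\varphi\equiv C_G\varphi\vee C_G\neg\varphi$.*
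2. *On S4, let $\chi_0\equiv K_a\chi_0$, $\chi_{2n+1}=Kw_b\chi_{2n}$ and $\chi_{2n+2}=Kw_a\chi_{2n+1}$. Then $\bigwedge_n\chi_n\equiv C\chi_0$. In particular, $C\varphi\equiv K_bKw_{(ab)^*}K_a\varphi$.*
3. *On S4, $Ci_G\varphi\equiv Ig_GIg_G\varphi$.*

*Proof.* 1. Let $\Phi_n$ be the conjunction of the formulas $Kw_\sigma\varphi$ with $\sigma\in G^*$ of length at most $n$. Since $\psi\wedge Kw_i\psi\equiv K_i\psi$, we have $\Phi_{n+1}\equiv\bigwedge_{i\in G}K_i\Phi_n$. This gives the first equivalence. The second follows because $Cw_G\varphi\equiv Cw_G\neg\varphi$.

2. Let $\psi_0=\chi_0$, $\psi_1=K_b\psi_0$, $\psi_2=K_a\psi_1$, and so on. We show $\psi_{n+1}\equiv\psi_n\wedge\chi_{n+1}$, which is clear for $n=0$. For $n\ge1$, let $\psi_{n+1}=K_i\psi_n$. Then $K_i\psi_{n-1}\equiv\psi_{n-1}$, so by induction
$$\psi_{n+1}\equiv K_i\psi_{n-1}\wedge K_i\chi_n\equiv\psi_{n-1}\wedge\chi_n\wedge\chi_{n+1}\equiv\psi_n\wedge\chi_{n+1}.$$
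By reflexivity, $\bigwedge_n\psi_n\equiv C\chi_0$. For the last claim, take $\chi_0=K_a\varphi$ and use $K_b\chi_{2n}\equiv\chi_{2n}\wedge\chi_{2n+1}$.

3. Let $X_n$ be the truth set of $(Ig_G)^n\varphi$. By transitivity, $\hat K_iIg_i\psi$ implies $Ig_i\psi$, so $X_{n+1}\subseteq X_n$ for $n\ge1$. If $s\in X_2$, then for each $i\in G$ the world $s$ sees itself, which is in $X_2$. It also sees a world outside $X_1$, hence outside $X_2$. So $X_3=X_2$. ∎

### 3.2 Traces

The *levels* of $\varphi$ are
$$\varphi^0=\varphi,\qquad\varphi^{2n+1}=Ig_a\varphi^{2n},\qquad\varphi^{2n+2}=Ig_b\varphi^{2n+1}.$$
Put $D\varphi=Ig_bIg_a\varphi$. The *trace* of $\varphi$ at $s$ is the binary sequence whose $n$-th bit is the truth value of $D^n\varphi$ at $s$. Let $S$ delete the first bit of a sequence. The trace of $D\varphi$ is obtained by applying $S$ to the trace of $\varphi$. In any model, $Kw_{i(ba)^*}\varphi$ holds at $s$ iff $\varphi$ has the same trace at all $i$-successors of $s$.

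We need to prescribe traces at many worlds simultaneously. An *$i$-class* of an S5 frame is an equivalence class of $\to_i$.

**Definition 5 (Admissible assignment).** Let $\beta$ assign a sequence $\beta_B$ to each $b$-class $B$ of an S5 frame. For an $a$-class $A$, put $\alpha_A(k)=1$ iff the bits $\beta_B(k)$, for $B$ meeting $A$, are not all equal. We call $\beta$ *admissible* if, whenever $\beta_B(k+1)=0$, the bit $\alpha_A(k)$ is the same for all $A$ meeting $B$.

**Lemma 6 (Realization).** *Let $\beta^p$, for $p$ in a finite set $P$, be admissible assignments on an S5 frame. One can attach new worlds to each $b$-class, leaving the old $a$-classes unchanged, and obtain an S5 model in which each $p\in P$ is constant on $b$-classes and the following hold.*

1. *The trace of $p$ on $B$ is $\beta_B^p$.*
2. *Suppose $B$ meets only one old $a$-class $A$, the sequences $\alpha^p_A$ and $\alpha^{p'}_A$ are zero, and $\beta_B^{p'}=S^k\beta_B^p$. Then $p'\leftrightarrow D^kp$ holds on $B$ and on all worlds attached to $B$.*
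3. *If the frame is finite and all the sequences are eventually periodic, the model can be chosen finite.*

*Proof.* Attach worlds $e_0,e_1,\dots$ to $B$. Put $e_0$ into $B_0=B$, and form new $a$-classes $A_j=\{e_{2j},e_{2j+1}\}$ and new $b$-classes $B_{j+1}=\{e_{2j+1},e_{2j+2}\}$. Choose an old $a$-class $A$ meeting $B$. For each $p$ define, with addition modulo 2,
$$\alpha_{-1}=\alpha_A,\qquad\beta_0=\beta_B,\qquad\alpha_j=\alpha_{j-1}+S\beta_j,\qquad\beta_{j+1}=\beta_j+\alpha_j.$$
Give $p$ the value $\beta_j(0)$ on $B_j$.

We show by induction on $k$ that $D^kp$ has the value $\beta(k)$ on every $b$-class. If this holds for $k$, then $Ig_aD^kp$ has the value $\alpha(k)$ on every $a$-class. On $B_j$ with $j\geq1$, the value of $D^{k+1}p$ is then $\alpha_{j-1}(k)+\alpha_j(k)=\beta_j(k+1)$.

Now consider $B$. If $\beta_B(k+1)=1$, then $A$ and $A_0$ disagree. If $\beta_B(k+1)=0$, they agree, and by admissibility all other $a$-classes meeting $B$ agree with them. This proves 1. Item 2 holds because the recursion commutes with $S$.

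For 3, the shifts of all the given sequences $\alpha$ and $\beta$ span a finite vector space. The map $(\alpha_{j-1},\beta_j)\mapsto(\alpha_j,\beta_{j+1})$ permutes the pairs from this space. So for some $n\ge2$ we have $(\alpha_{n-1},\beta_n)=(\alpha_{-1},\beta_0)$ for every $p$. Put $e_{2n-1}$ into $B$ and discard the later worlds. The induction is unaffected, since $A_{n-1}$ agrees with $A$. ∎

## 4 Non-axiomatizability

### 4.1 Stack machines and their formulas

Fix $m\ge1$. Theorem 12 uses only $m=1$; larger values are needed in Section 5. For $\varepsilon\in\{0,1\}$, define the *block* $\langle\varepsilon\rangle=\varepsilon0^{m-1}10^{m-1}$, of length $2m$. A *code* is an infinite concatenation of blocks.

**Definition 7 (Stack machine).** A stack machine has finitely many states, an initial state $q_0$, and some halting states. It has three stacks, numbered $0,1,2$, each holding an infinite binary sequence. An instruction leads from a state $q$ to a state $q'$ and either pushes or pops a specified block on a specified stack. A pop is possible only if that stack begins with that block.

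A *run* starts in $q_0$ with arbitrary stack contents. It is *recurrent* if it pops $\langle1\rangle$ from stack 0 infinitely often. Each state has a *phase* in $\mathbb Z_4$. The phase of $q_0$ is 0, and every instruction increases the phase by one.

A computation of a Turing machine on the blank tape is *recurring* if it enters the start state infinitely often. Whether a nondeterministic Turing machine has a recurring computation is $\Sigma_1^1$-complete [Har86].

**Lemma 8.** *From a nondeterministic Turing machine $\mathsf N$ one can compute a stack machine $\mathsf M$ with the following properties.*

1. *$\mathsf M$ has an infinite, recurrent or halting run iff $\mathsf N$ has, respectively, an infinite, recurring or halting computation. The run can be chosen with codes on all stacks, and with eventually periodic codes in the halting case.*
2. *An infinite run is recurrent iff, in every configuration after the first, the content $x$ of stack 0 satisfies $x\ne S^{2m}x$.*
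3. *If no computation of $\mathsf N$ repeats a configuration, every infinite run of $\mathsf M$ has infinitely many configurations.*

*Proof.* The machine first pushes bottom markers on stacks 1 and 2. Above them it keeps the two halves of the tape in a fixed-length encoding. It never pops below a marker, so the initial contents of these stacks are irrelevant. For each simulated step it pops $\langle0\rangle$ from stack 0, and it also pops $\langle1\rangle$ if $\mathsf N$ enters its start state. It never pushes on stack 0. Phases are obtained by a product with $\mathbb Z_4$.

Items 1 and 3 are now clear. In an infinite run, stack 0 always holds the concatenation of the blocks that will be popped later, and infinitely many of these are $\langle0\rangle$. This gives 2. ∎

**Definition 9 (Test).** An *$m$-test* is a formula $H(p)$ such that, in all S5 models:

- (T1) if $s\models H(p)$, then $p$ has the same trace at all $a$-successors of $s$;
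- (T2) if $p$ has the same trace at all $a$-successors of $s$, and this trace is zero outside the multiples of $m$, then $s\models H(p)$.

The *exact test* is $Kw_{a(ba)^*}p$, which is equivalent to $Kw_{(ab)^*}Kw_ap$. It is a 1-test, and satisfies (T1) and its converse in all models.

Fix $\mathsf M$ and an $m$-test $H$. For each instruction $I$ we use variables $I$ and $z_I$. Let $P$ consist of variables $p_{q,j}$ and $r_q$, for all states $q$ and stacks $j$. The trace of $p_{q,j}$ will be the content of stack $j$ in state $q$. Put
$$H_P=\bigwedge_{p\in P}H(p),\qquad H_q=\bigwedge_jH(p_{q,j}),\qquad \mathit{next}_q=\bigvee\{I: I\text{ leaves }q\}.$$

Suppose $I$ leads from $q$ to $q'$ and acts on stack $j$ with block $\langle\varepsilon\rangle$. Let $\mathit{eq}_I$ be the conjunction of:

- $p_{q,k}\leftrightarrow p_{q',k}$, for $k\ne j$;
- $p_{q',j}\leftrightarrow D^{2m}p_{q,j}$ if $I$ pops, and $p_{q,j}\leftrightarrow D^{2m}p_{q',j}$ if $I$ pushes;
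- $r_q\leftrightarrow D^{2m}p_{q,0}$ and $r_{q'}\leftrightarrow p_{q',0}$.

Let $\mathit{top}_I$ say that the trace of $p$ begins with $\langle\varepsilon\rangle$, where $p=p_{q,j}$ for a pop and $p=p_{q',j}$ for a push. It is a conjunction of formulas $D^kp$ and their negations.

Let $L=1$ if $m=1$, and $L=4m$ otherwise. Put $\mathit{step}_q\,\varphi=\hat K_b(H_q\wedge\hat K_a\varphi)$. Consider the following formulas, for all $p\in P$ and all instructions $I$, where $q'$ is the target of $I$:

- (A1) $Kw_{b(ba)^*}p$
- (A2) $I\to H_P\wedge\mathit{top}_I\wedge\hat K_az_I$
- (A3) $z_I\to\mathit{eq}_I\wedge K_bz_I\wedge(K_az_I\vee H_P)$
- (A4) $I\to\hat K_a(\mathit{step}_{q'})^L\hat K_b\,\mathit{next}_{q'}$

On S5, (A1) is equivalent to $Kw_bp$, and there we read it that way. Let $\theta$ be the conjunction of (A1)–(A4), and let $\Theta_{\rm inf}=\mathit{next}_{q_0}\wedge C\theta$. We use two variants.

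- $\Theta_{\rm fin}$ omits (A4) when $q'$ is halting.
- $\Theta_{\rm rec}$ is defined for $m=1$ and the exact test. In $\mathit{step}_q$, it adds to $H_q$ the conjunct
$$\mathit{live}_q=\neg H(r_q)\wedge K_a\hat K_b\bigvee\{I:I\text{ enters or leaves }q\}.$$

### 4.2 The reduction

**Lemma 10 (From models to runs).** *Consider an S5 model or, if $H$ is the exact test, any reflexive model.*

1. *If it satisfies $\Theta_{\rm inf}$, then $\mathsf M$ has an infinite run.*
2. *If it satisfies $\Theta_{\rm rec}$, then $\mathsf M$ has a recurrent run.*
3. *If it is finite and satisfies $\Theta_{\rm fin}$, then $\mathsf M$ has a halting run, or an infinite run with finitely many configurations.*

*Proof.* Restrict the model to the reachable worlds, so that (A1)–(A4) hold everywhere. By reflexivity, a $b$-step preserves the trace of every $p\in P$. An $a$-step from a world satisfying $H(p)$ preserves the trace of $p$.

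Let $\varphi\leftrightarrow\psi$ be a conjunct of $\mathit{eq}_I$. We show by induction that $D^n\varphi\leftrightarrow D^n\psi$ holds at all $z_I$-worlds. Assume this for $n$, and let $t\models z_I$. If $t\models K_az_I$, then $Ig_aD^n\varphi$ and $Ig_aD^n\psi$ agree at $t$. Otherwise $t\models H_P$, and both are false by (T1). So they agree at all $z_I$-worlds. These worlds are closed under $b$-steps, so the claim follows for $n+1$.

Thus $\varphi$ and $\psi$ have the same trace at every $z_I$-world. By (A2), the same is true at every $I$-world. Together with $\mathit{top}_I$, this says that at an $I$-world the instruction $I$ transforms the traces of the $p_{q,j}$ into the traces of the $p_{q',j}$.

Every step of the path provided by (A4) preserves the traces of the $p_{q',j}$, and the path ends at a world satisfying an instruction that leaves $q'$. Repeating this yields a run, which proves 1. A finite model has finitely many traces, which proves 3.

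For 2, let $s$ be the world on such a path that satisfies $H_{q'}\wedge\mathit{live}_{q'}$, and let $x$ be the trace of $p_{q',0}$ at $s$. Let $t$ be any $a$-successor of $s$. Then $p_{q',0}$ has trace $x$ at $t$. Moreover, $t$ has a $b$-successor satisfying an instruction that enters or leaves $q'$. So the trace of $r_{q'}$ at $t$ is $x$ or $S^2x$. Since $s\models\neg H(r_{q'})$, two of these traces differ. Hence $x\ne S^2x$, and Lemma 8(2) applies. ∎

**Lemma 11 (From runs to models).** *Suppose $\mathsf M$ has a run with codes on all stacks. If the run is infinite, $\Theta_{\rm inf}$ has an S5 model. If it is recurrent, so does $\Theta_{\rm rec}$. If it halts and its codes are eventually periodic, $\Theta_{\rm fin}$ has a finite S5 model.*

*Proof.* Let the run execute $I_n$ from state $q_n$ with stack contents $x_{n,j}$.

*The frame.* For each executed instruction take an $a$-class $\{u_n,v_n,t_n\}$. Join $v_n$ to $u_{n+1}$ by a path
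$$B_0,A_0,B_1,\dots,A_{L-1},B_L$$
of alternating $b$-classes and $a$-classes, with $v_n\in B_0$ and $u_{n+1}\in B_L$. Each $A_j$ consists of one world of $B_j$ and one of $B_{j+1}$. The worlds $t_n$, the world $u_0$, and the last $v_n$ if there is one, form singleton $b$-classes.

*The traces.* Define codes $y_n(p)$ by
$$y_n(p_{q_n,j})=x_{n,j},\quad y_n(p_{q_{n+1},j})=x_{n+1,j},\quad y_n(r_{q_n})=S^{2m}x_{n,0},\quad y_n(r_{q_{n+1}})=x_{n+1,0},$$
and $y_n(p)=\langle1\rangle^\omega$ for the other $p\in P$. This is consistent because $q_n\ne q_{n+1}$. Assign $y_n(p)$ to the $b$-classes of $u_n$, $v_n$ and $t_n$. Then $\alpha$ is zero on $\{u_n,v_n,t_n\}$.

It remains to treat each path, whose ends carry $x=y_n(p)$ and $x'=y_{n+1}(p)$. If $x=x'$, assign $x$ to every $B_j$. Then $\alpha$ is zero along the path, and admissibility holds. This case includes $p=p_{q_{n+1},j}$.

If $m=1$, there are no inner $b$-classes. A code can be 0 at position $k+1$ only if $k$ is odd, and then all codes are 1 at position $k$. So admissibility holds.

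Now let $m>1$ and $x\ne x'$. Let $\rho(k)$ be the number of consecutive zeros of $x$ immediately after position $k$. Then $\rho(k)<2m$. Define
$$x^{[j]}(k)=\begin{cases}x(k)&\text{if }j\le\rho(k),\\1&\text{otherwise.}\end{cases}$$
Thus $x^{[0]}=x$ and $x^{[2m]}=1^\omega$. Assign $x^{[j]}$ to $B_j$ and $x'^{[j]}$ to $B_{L-j}$, for $j\le2m$.

Suppose $x^{[j]}(k+1)=0$. Then $x(k+1)=0$ and $j\le\rho(k+1)$, so $j+1\le\rho(k)$. Hence $B_0,\dots,B_{j+1}$ all have the bit $x(k)$ at position $k$. Both $a$-classes meeting $B_j$ therefore have $\alpha(k)=0$. The other half of the path is symmetric, so the assignment is admissible.

*The model.* Apply Lemma 6. Make $I_n$ true on $\{u_n,v_n,t_n\}$. Make $z_{I_n}$ true at $t_n$ and at the worlds attached to it. These variables are false elsewhere.

Then (A1) holds because the variables in $P$ are constant on $b$-classes. By (T2), $H_P$ holds on $\{u_n,v_n,t_n\}$, and $H_{q_{n+1}}$ holds on the $a$-classes of the following path. This gives (A2) and (A4). Lemma 6(2) gives $\mathit{eq}_{I_n}$ at $t_n$ and its attached worlds. Only $t_n$ among these has $a$-successors outside them, and it satisfies $H_P$. So (A3) holds.

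For $\Theta_{\rm rec}$, the two worlds of $A_0$ have $r_{q_{n+1}}$-traces $x_{n+1,0}$ and $S^2x_{n+1,0}$. These differ by Lemma 8(2), so $\mathit{live}_{q_{n+1}}$ holds there. For $\Theta_{\rm fin}$, use Lemma 6(3). ∎

**Theorem 12.** *With at least two agents, validity for $\mathbf L(Kw_{(ab)^*})$ on S5 is $\Pi^1_1$-complete. On each of T, TB, S4 and S5, validity for the language with all operators $Kw_\pi$ is $\Pi_1^1$-complete. None of these logics has a recursive axiomatization.*

*Proof.* On each of these classes, $\Theta_{\rm rec}$ is satisfiable iff $\mathsf N$ has a recurring computation, by Lemmas 8, 10 and 11. The operators $K_i$ and $C$ are definable by Propositions 3 and 4(1). On S5, Proposition 4(2) defines $C$ from $Kw_{(ab)^*}$, and the exact test needs no other iteration. The upper bound is Proposition 3(1). ∎

## 5 A dichotomy for regular iterations

In this section the agents are $a$ and $b$, and all models are S5 models. A word is *alternating* if no two consecutive letters are equal. For a regular $\pi$ and an agent $i$, let $U_i$ be the set of $n$ such that $\pi$ contains the alternating word of length $n$ ending in $i$. For $n=0$ this means the empty word. The sets $U_a$ and $U_b$ are ultimately periodic.

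**Theorem 13 (Dichotomy).** *Let $\pi$ be a regular set of words over $\{a,b\}$.*

1. *If each of $U_a$ and $U_b$ is finite or cofinite, then $Kw_\pi$ is definable on S5 from $K_a$, $K_b$ and $C$, and $\mathbf L(Kw_\pi,C)$ is decidable on S5.*
2. *Otherwise $\mathbf L(Kw_\pi,C)$ is undecidable on S5, and its validities on finite S5 models are not recursively enumerable.*

In case 2, $Kw_\pi$ is therefore not definable from $K_a$, $K_b$ and $C$.

*Proof.* The formula $Kw_iKw_i\psi$ is valid, so non-alternating words contribute nothing to $Kw_\pi\varphi$. The nonempty alternating words ending in $a$ contribute the formulas $\neg\varphi^n$ with $1\le n\in U_a$. The words ending in $b$ behave symmetrically.

For 1, Proposition 4(2) and its mirror image give $\bigwedge_{n\ge k}\neg\varphi^n\equiv C\neg\varphi^k$ for every $k\geq1$. So $Kw_\pi$ is definable. The logic then embeds in PDL with converse, which is decidable [HKT00].

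For 2, suppose that $U=U_a$ is infinite and has infinite complement. We construct an $m$-test for some $m$.

Let $\Lambda\ge1$ be the largest number such that infinitely many intervals of $\Lambda$ consecutive numbers are disjoint from $U$. Choose $g$ such that $[g-\Lambda+1,g]$ is one of them and $U$ is periodic from $g-\Lambda\geq0$ onwards. Choose $m$ such that $2m>g$ and $2m$ is a multiple of the period. Put $U^*=U+(2m-g)$. Then:

- (i) $U^*\subseteq\bigcup_{k\ge0}[2mk+1,\ 2m(k+1)-\Lambda]$;
- (ii) for every $n\ge2m$, the interval $[n-\Lambda,n]$ meets $U^*$.

Obtain $\psi$ from $p$ by applying $2m-g$ alternating operators $Ig_i$, the outermost being $Ig_b$. Let $Z(p)=Kw_\pi\neg\psi$. Since $\psi$ is constant on $b$-classes, words ending in $b$ contribute nothing, and $Z(p)\equiv\bigwedge_{n\in U}\neg\psi^n$. If $g$ is even, this says
$$Z(p)\equiv\bigwedge_{n\in U^*}\neg p^n.$$
If $g$ is odd, it says the same with the agents exchanged in the definition of levels, and we exchange their names from here on. Define
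$$H(p)=\underbrace{K_aK_bK_a\cdots}_{\Lambda\text{ operators}}Z(p)\ \wedge\bigwedge_{n<2m,\ n\text{ odd}}\neg p^n.$$

*Proof of (T1).* Let $s\models H(p)$. We must show that all odd levels of $p$ are false at $s$. Let $n\ge2m$ be odd. By (ii), $n-d\in U^*$ for some $d\le\Lambda$. By reflexivity, $p^{n-d}$ is false at every world reached from $s$ in $d$ alternating steps beginning with $a$.

For $1\le c\le d$, the agent of step $c$ is the outermost agent of $p^{n-c+1}$. So if $p^{n-c}$ is false at all worlds reached in $c$ steps, then $p^{n-c+1}$ is false at all worlds reached in $c-1$ steps. Hence $p^n$ is false at $s$.

*Proof of (T2).* First observe the following. If all levels in an interval $[e,f]$ with $e\geq1$ are false at $t$, and $t\to_it'$, then all levels in $[e,f-1]$ are false at $t'$. Indeed, let $n\in[e,f-1]$. Either $p^n$ begins with $Ig_i$, or $p^{n+1}=Ig_ip^n$ is false at $t$. In both cases $p^n$ is constant on the $i$-class of $t$.

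Under the hypothesis of (T2), all levels in each interval $[2mk+1,2m(k+1)-1]$ are false throughout the $a$-class of $s$. After $\Lambda-1$ further steps, all levels in $[2mk+1,2m(k+1)-\Lambda]$ are still false. By (i), $Z(p)$ holds at every world so reached. Thus $s\models H(p)$.

So $H$ is an $m$-test. By Lemmas 8, 10 and 11, $\Theta_{\rm inf}$ is satisfiable iff $\mathsf N$ has an infinite computation, which is undecidable. Now let $\mathsf N$ be deterministic and keep a step counter, so that it never repeats a configuration. Then $\Theta_{\rm fin}$ has a finite model iff $\mathsf N$ halts. Hence validity on finite models is not recursively enumerable. ∎

## 6 Non-axiomatizability: other frame classes

Throughout this section we use common knowledge, and $m=1$. All the models we construct are serial, so $K_i$ can be eliminated by Proposition 3(2).

### 6.1 Symmetric frames

The *edge frame* of a symmetric graph has as worlds the pairs $(u,v)$ with $u\to v$. Agent $a$ relates pairs with the same first component, and $b$ relates pairs with the same second component. This is an S5 frame.

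For a set $X$ of vertices, let $\nabla X$ consist of the vertices with a neighbour in $X$ and a neighbour outside $X$. If $\varphi$ expresses $v\in X$, then $Ig_a\varphi$ expresses $u\in\nabla X$. If $\varphi$ expresses $u\in X$, then $Ig_b\varphi$ expresses $v\in\nabla X$.

**Proposition 14.** *Validity for $\mathbf L(Cw_{\{a\}},C_{\{a\}})$ is $\Pi^1_1$-complete on B and DB, even with one agent.*

*Proof.* Write $\Theta_{\rm rec}=\mathit{next}_{q_0}\wedge C\theta$. Take a symmetric one-agent model in which the following formula holds everywhere, with $e$ fresh:
$$\gamma=\Big(e\to K_a\neg e\wedge\bigwedge_{p\in P}\neg p\Big)\wedge(\neg e\to K_ae).$$
Form the part of its edge frame where $u\models e$. Evaluate instruction variables at $u$ and the other variables at $v$.

Then $H(p)$ holds at $(u,v)$ iff $(Kw_a)^np$ holds at $u$ for all odd $n$. For even $n\ge2$ this formula holds at $u$ anyway, by $\gamma$. So $H(p)$ expresses that $u\models Cw_{\{a\}}p$.

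By induction, each subformula of $\theta$ is a Boolean combination of one-agent formulas evaluated at $u$ or at $v$. For the step $K_a$, use conjunctive normal form and the equivalence of $K_a(\varphi(u)\vee\psi(v))$ with $(\varphi\vee K_a\psi)(u)$. The step $K_b$ is symmetric. We can thus compute a one-agent formula $\theta'$ such that $K_a\theta$ expresses $u\models\theta'$.

Consider
$$e\wedge\hat K_a\top\wedge\mathit{next}_{q_0}\wedge C_{\{a\}}(\gamma\wedge(e\to\theta')).$$
A symmetric model of this formula yields an S5 model of $\Theta_{\rm rec}$. Conversely, take the model of Lemma 11 and form the graph of its $a$-classes and $b$-classes, joining classes that meet. Let $e$ hold at the $a$-classes. Give instruction variables their values on the $a$-classes, and the other variables their values on the $b$-classes; they are false elsewhere. This graph is symmetric and serial, and the construction above recovers the original model from it. ∎

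### 6.2 Frame classes containing D45

Without reflexivity, a world need not be among its own successors, so we need another way to pass on a stack. Let $\bar\imath$ be the agent other than $i$. Put $p^{i,0}=p$ and $p^{i,n+1}=Ig_i\,p^{\bar\imath,n}$. The *$i$-stream* of $p$ at a world is the sequence of truth values of these formulas. We write $Cw$ for $Cw_{\{a,b\}}$. The construction also makes sense with one agent, taking $a=b$.

Let $I$ lead from $q$ to $q'$, and let $k\in\{a,b\}$. Define $\mathit{eq}_{I,k}$ and $\mathit{top}_{I,k}$ from $\mathit{eq}_I$ and $\mathit{top}_I$ as follows. Delete the conjuncts about $r_q$ and $r_{q'}$. For $n\geq0$, replace $D^np_{q,j}$ by $p_{q,j}^{k,n}$, and replace $D^np_{q',j}$ by $p_{q',j}^{k,n+1}$.

Let $r$ be the disjunction of the instructions that pop $\langle1\rangle$ from stack 0. Let $i=a$ if $q$ has even phase, and $i=b$ otherwise. With new variables $z_{I,k}$, put $h_I=z_{I,\bar\imath}\wedge\mathit{top}_{I,\bar\imath}$. Let $\Xi$ assert $\mathit{next}_{q_0}$ and common knowledge of the following:

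- (B1) at most one instruction variable is true;
- (B2) $z_{I,k}\to\mathit{eq}_{I,k}\wedge\neg r\wedge K_kz_{I,\bar k}$;
- (B3) $I\to\hat K_ih_I\wedge\hat K_i\mathit{next}_{q'}\wedge K_i(h_I\vee\mathit{next}_{q'})\wedge\bigwedge_jCw\,p_{q',j}$;
- (B4) $I\to K_i\big(\mathit{next}_{q'}\to\bigwedge_j(\neg p_{q,j}\wedge K_{\bar\imath}(\neg p_{q,j}\wedge Cw\,p_{q,j}))\big)$.

Let $\Xi_1$ add $I\to\neg Kw_{\pi_i}r$ to this list, where $\pi_i$ is the set of nonempty alternating words beginning with $i$. Let $\Xi_2$ add $I\to\hat K_i\neg C\neg r$ instead.

**Lemma 15.**

1. *If $\Xi$ has a model, $\mathsf M$ has an infinite run. If $\Xi_1$ has a model, or $\Xi_2$ has a transitive or one-agent model, $\mathsf M$ has a recurrent run.*
2. *If $\mathsf M$ has an infinite run, $\Xi$ has a D45 model. If $\mathsf M$ has a recurrent run, $\Xi_1$ and $\Xi_2$ have D45 models, and $\Xi_2$ with $a=b$ has a serial one-agent model.*

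*Proof.* 1. Bit $n+1$ of a $k$-stream is determined by bit $n$ of the $\bar k$-streams at the $k$-successors. So by (B2) and induction, the equivalences $\mathit{eq}_{I,k}$ extend to whole streams. At an $h_I$-world, $I$ therefore transforms the $\bar\imath$-streams of the $p_{q,j}$ into the shifted $\bar\imath$-streams of the $p_{q',j}$. The latter determine the former, since each instruction is injective.

For $s\models I$, let $x(s)$ be the triple of shifted $i$-streams of the $p_{q,j}$ at $s$. By $Cw\,p_{q',j}$, all $i$-successors of $s$ have the same $\bar\imath$-stream of $p_{q',j}$. Hence all successors satisfying $h_I$ have the same $\bar\imath$-stream of $p_{q,j}$. At successors satisfying $\mathit{next}_{q'}$, that stream is zero by (B4). Both kinds of successor exist, so $x(s)$ is the triple of streams at the $h_I$-successors. It follows that $I$ transforms $x(s)$ into $x(s')$, for every $i$-successor $s'\models\mathit{next}_{q'}$. This yields an infinite run.

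Under the further hypotheses, every $I$-world has a nonempty alternating path, beginning with $i$, to an $r$-world. For $\Xi_1$, a bit 1 in a stream at a positive position requires a bit 1 one position earlier at some successor. For $\Xi_2$, merge consecutive steps of the same agent; with one agent there is nothing to do. By (B2) and (B3), this path stays among instruction worlds and follows the machine. Concatenating such paths gives a recurrent run, by (B1).

2. Use the notation of Lemma 11. Build a tree with a spine $s_0,s_1,\dots$, where only $I_n$ holds at $s_n$. Give $s_n$ a second child, which begins an infinite *tail*. Give each tail node a further child, which begins an infinite unbranching path.

Along the $n$-th tail, let the values of $p_{q_n,j}$ spell $x_{n,j}$, and let those of $p_{q_{n+1},j}$ spell $0x_{n+1,j}$. The variables $p_{q,j}$ are false in all other cases.

Call $a$ *active* at even depth and $b$ active at odd depth. The active agent's successors are the children. The other agent's successors are the siblings, including the node itself. This is a D45 frame. Make $z_{I_n,k}$ true at those nodes on or below the $n$-th tail where $k$ is active.

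Consider streams for the active agent. They are zero on the unbranching paths. At a tail node, the stream is thus the sequence written on the tail from that node onwards. By induction on the position, the stream of $p_{q_n,j}$ at $s_n$ is $0x_{n,j}$, and the streams of all other $p_{q,j}$ at $s_n$ are zero.

On D45, $Kw_kKw_k\psi$ is valid. So $Cw\,p$ holds at a node iff the streams of $p$ at the node and at its parent, if any, are zero after bit 0. Three consecutive states of the run are distinct, so (B1)–(B4) hold.

The stream of $r$ at $s_n$ lists the values of $r$ along the spine. Hence a recurrent run also gives $\Xi_1$ and $\Xi_2$. For one agent, use the tree itself. ∎

**Theorem 16.** *Assume at least two agents.*

1. *With all operators $Kw_\pi$ and $C_G$, validity is $\Pi^1_1$-complete on each of the fifteen classes.*
2. *The fragment with $Kw_i$ and with $Cw_G$ and $C_G$ for all groups $G$ is decidable on T, TB, S4, S5 and B4. It is undecidable on the other ten classes, and $\Pi^1_1$-complete on all of these except possibly 5 and D5.*

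*Proof.* In a B4 frame, adding an $i$-loop at each world without $i$-successors gives an S5 frame. This changes neither $Kw_i$ nor $C_G$, so B4 and S5 have the same logic in these languages.

For 1, use Theorem 12 for the reflexive classes and B4, Proposition 14 for B and DB, and $\Xi_1$ for the eight classes containing D45.

For 2, Proposition 4(1) eliminates $Cw_G$ on reflexive frames, and what remains embeds in PDL with converse. For hardness, use Proposition 14 on B and DB. Use $\Xi_2$ on 4, D4, 45 and D45, and its one-agent version on K and D. On 5 and D5, $\Xi$ gives undecidability. ∎

### 6.3 Iterated ignorance

By Proposition 4(3), the operator $Ci_G$ adds nothing on S4 and S5. On arbitrary frames the situation is different.

**Theorem 17.** *Validity for $\mathbf L(Ci_{\{a\}},C_{\{a\}})$ is $\Pi^1_1$-complete on K and D, even with one agent.*

*Proof.* We drop agent subscripts and write $\Box,\Diamond$ for $K,\hat K$. It is $\Sigma_1^1$-hard to decide whether a nondeterministic two-counter machine, started with empty counters, can execute designated instructions infinitely often [AH94]. Let $r$ be the disjunction of these instructions. We may assume that states have phases as before, and that an instruction specifies, for each counter $j$, whether it is zero and a change $\delta_j\in\{-1,0,1\}$.

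Use variables $w$, $o$ and $p_{k,j}$, with $k\in\mathbb Z_4$. Below we suppress $j$: each condition on the $p_k$ is imposed for both counters. Put
$$\mathit{on}(p)=C(w\to p),\qquad\mathit{once}(p)=C(w\wedge\neg p\to\Box\,\mathit{on}(p)).$$
For an instruction $I$ from a state of phase $k$ to $q'$, put
$$\mathit{aux}_I=w\wedge\mathit{on}(p_{k+2})\wedge\bigwedge_{l\ne k+2}C\neg p_l,$$
$$\begin{aligned}\mathit{head}_I={}&w\wedge\mathit{on}(p_{k+1})\wedge\mathit{on}(p_{k+2})\wedge\mathit{once}(p_{k-1})\wedge\mathit{once}(p_k)\\&\wedge C(w\wedge\neg p_{k-1}\to\Box^{\delta+1}\neg p_k)\wedge\tau.\end{aligned}$$
Here $\tau$ is $\neg p_{k-1}$ if $I$ requires a zero counter, and $p_{k-1}$ otherwise. Our formula asserts $\mathit{next}_{q_0}\wedge Kw\,p_3$, together with common knowledge of (B1) and of:

- $o\to\Box o\wedge\neg r\wedge\bigwedge_l\neg p_l$;
- $w\to\Diamond w\wedge\Diamond o\wedge\Box(w\vee o)\wedge\neg r$;
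- $I\to\Diamond\mathit{aux}_I\wedge\Diamond\mathit{head}_I\wedge\Diamond\mathit{next}_{q'}\wedge\Box(\mathit{aux}_I\vee\mathit{head}_I\vee\mathit{next}_{q'})$;
- $I\to p_{k-1}\wedge p_{k+1}\wedge\neg p_{k+2}$;
- $I\to\neg Ci\,p_k\wedge\Diamond\neg C\neg r$.

The first four items have these consequences. At $w$-worlds, $Ig^np_l$ is equivalent to $\Diamond^np_l$. At an instruction world $s$ of phase $k$, every $Ig^np_{k+1}$ is true, because the aux and head successors disagree. Hence every $Ig^np_{k+2}$ is false at $s$, because it is true at all three kinds of successor. Hence $Ig^{c+1}p_{k-1}$ is false at $s$ iff all head successors satisfy $\Box^c\neg p_{k-1}$. In that case we say that $s$ *holds* $c$. The initial world holds 0.

Suppose $s\models I$ holds $c$, and let $u$ be a head successor. By $\mathit{once}(p_{k-1})$ and $\tau$, the zero test of $I$ is correct for $c$. Also $u\models\Box^{c+\delta+1}\neg p_k$.

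By $\neg Ci\,p_k$ and the aux successor, some $Ig^np_k$ is false at all successors of $s$. Then $u\models\Box^n\neg p_k$, so $n=c+\delta+1$ by $\mathit{once}(p_k)$. At each successor satisfying $\mathit{next}_{q'}$, the variable $p_k$ is true, so $n\ge1$. That successor therefore holds $c+\delta\geq0$. Paths to $r$ stay among instruction worlds, so we obtain a run of the required kind.

Conversely, take such a run, with counter values $c_n$. Build a spine as before, and give each spine world an aux path and a head path of $w$-worlds. Let every $w$-world also see a single reflexive $o$-world. On the head path of step $n$, of phase $k$, make $p_{k-1}$ false exactly at position $c_n$ and $p_k$ false exactly at position $c_{n+1}+1$. Choose the remaining values as the axioms prescribe.

The first four items hold, so the $n$-th spine world holds $c_n$. Then $Ig^{c_{n+1}+1}p_k$ is false at all its successors, which gives $\neg Ci\,p_k$. The model is serial and satisfies the formula. ∎

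## 7 Model checking

Common knowledge can be checked by graph search. Iterated knowing whether is harder, even for a fixed formula.

**Theorem 18.** *Model checking for the full language on finite models is in PSPACE. It is PSPACE-hard for the fixed formula $Kw_{(ab)^*}p$ on two-agent S5 models.*

*Proof.* Compute truth sets from the inside out. To refute $Kw_\pi\varphi$, guess a word from right to left, storing the current truth set and a state of an automaton for the reverse of $\pi$. Then apply Savitch's theorem. For $Ci_G$, iterate until the number of steps exceeds the number of sets of worlds.

For hardness, encode a deterministic polynomial-space machine by one Boolean variable for each tape cell and possible content, where contents include the head state. The next value of each variable is a disjunction of nonempty conjunctions of variables, called *terms*. Add a variable $f$ that becomes true on acceptance and then stays true.

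Build a symmetric graph with a vertex for each variable. For each term add vertices $y$ and $z$. Join $y$ to $z$ and to the variables of the term. Join $z$ to a new leaf and to the variable that the term updates. Finally, add a vertex $\omega$ with a loop and a leaf, joined to all variables and all vertices $y$.

Let $X$ contain $\omega$, all vertices $y$ and $z$, and the initially true variables. Under iteration of $\nabla$, the leaves stay 0 and $\omega$ stays 1. Suppose that at time $3n$ the variables show the $n$-th configuration, and all $y$ and $z$ are 1.

- At time $3n+1$, all variables are 0 and all $z$ are 1. A vertex $y$ is 0 iff its term was true.
- At time $3n+2$, all $y$ are 1. A vertex $z$ is 0 iff its term was true. A variable is 1 iff it occurs in a term that was true.
- At time $3n+3$, a variable is 1 iff one of its updating terms was true, and all $z$ are 1. All $y$ are 1 as well: for a true term, $z$ was 0 at time $3n+2$; for a false term, one of its variables was.

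Thus $f$ is 0 at all times if the machine does not accept. If it accepts, $f$ is 1 at some even time. On the edge frame, let $p$ express $u\notin X$. Then $Kw_{(ab)^*}p$ holds at $(f,\omega)$ iff $f\notin\nabla^{2n}X$ for all $n$, that is, iff the machine does not accept. ∎

## 8 Comparison with the literature

The proof systems of [FWvD13, FWvD15] and the recent labelled calculi of [SWZ26] concern finitary languages. The closest work on iteration is [FGKSV20]. That paper states the collapse in Proposition 4(1), shows that $Cw$ is not in general expressible with common knowledge, and axiomatizes the S5 case. Theorem 16(2) shows that, in the presence of common knowledge, the logic is decidable only on those standard classes where the collapse occurs.

Lemma 6 extends the independence theorem of [HHS96] from one world to a whole frame. For one agent, Proposition 4(3) is Fine's collapse of higher-order ignorance [Fin18]. The use of regular expressions over agents follows the epistemic reading of PDL in [vBvEK06].

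High undecidability is known for logics that can iterate arbitrary definable operations: inflationary fixed points [DGK04], iterated relativization [MM05], and iterated substitution [TGLL25]. In those logics a reduction can choose the operation to be iterated. In Theorem 12 the operation is fixed, it does not change the model, and both relations are equivalences.

The proof of Theorem 17 uses a property of the form "at some depth, all paths satisfy $\varphi$", familiar from the synchronization operators of [CD16]. Simulating circuits by the local dynamics of a graph, as in Theorem 18, is a standard method for automata networks; see [GMST16].

## 9 Conclusions and further research

The results can be summarized as follows.

- The Kleene iteration of $Kw_aKw_b$ has a $\Pi^1_1$-complete logic on S5, and PSPACE-complete model checking.
- On two-agent S5 with common knowledge, a regular iteration of knowing whether is either definable or makes the logic undecidable.
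- With common knowledge and at least two agents, the logic of all regular iterations is $\Pi^1_1$-complete on all fifteen classes.
- Iterated ignorance collapses on S4. With common knowledge it is $\Pi^1_1$-complete on K and D.

Several questions remain.

- Theorem 13(2) proves undecidability only. Is every such logic $\Pi^1_1$-complete? The same question arises for the classes 5 and D5 in Theorem 16(2).
- Does the dichotomy extend to three agents?
- What happens on S5 if one iterates $Ig_aIg_b$ instead of $Kw_aKw_b$? This iteration is not covered by Proposition 4(3), and our way of copying traces does not apply to it.
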